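# Credit Laws: Tight Limits on Non-Additive Error Credits for Higher-Order Probabilistic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The separation logic Eris bounds the failure probability of a program with a resource, *error credits*, and combines credits by addition. We determine what can replace addition when the other rules of Eris are kept.

An operation on $[0,1]$ with unit $0$ is a sound replacement if and only if it is commutative, associative, and nondecreasing and concave in each argument. The least such *law* is $a+b-ab$. The continuous ones are exactly those generated by log-concave distributions, and addition comes from the uniform distribution.

We apply the classification to specifications that charge a constant price per call. For each $N\ge2$ we construct a sound law under which an ideal hash function with $N$ values costs $1/N$ for every fresh query after the first. The total is exactly the birthday probability, for every number of queries, whereas addition loses a factor $\Omega(\sqrt N)$. We then prove two lower bounds that hold for every sound law. Constant-price proofs that keep a reserve of credits, as the case studies of Eris do, lose a factor $4-o(1)$ on this hash function. A law that must also price a memory with failure probability $1/N$ per write loses a factor $\Omega(N^{1/4})$ on one of the two. Both bounds are tight.

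## 1 Introduction

Many randomized libraries are allowed to fail with small probability. Their clients would like to bound the overall failure probability from the interfaces alone, ideally by paying a fixed price for each call. The quality of the resulting bound depends on how prices are combined.

Approximate Hoare logic [3] combines them by the union bound. Eris, due to Aguirre et al. [1], turns the error budget into a resource $↯(a)$ of a higher-order separation logic. The union bound becomes the rule

$$↯(a)\ast ↯(b)\dashv\vdash ↯(a+b).$$

Credits can be stored in data structures and redistributed over the outcomes of a random choice. The relational, concurrent and adversarial successors of Eris [7, 10, 11] keep the additive rule, as does its recent algebraic reconstruction [13].

Addition is a poor fit for one of the main examples of Eris. The collision probability of a hash function grows quadratically with the number of queries, while a sum of equal payments grows linearly. Aguirre et al. therefore fix a maximum number $\mathsf{MAX}$ of queries and charge $(\mathsf{MAX}-1)/2N$ for each, where $N$ is the number of hash values. A client that makes few queries overpays by a factor of order $\mathsf{MAX}$.

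In this paper we ask how much can be gained by replacing $+$ with another operation $\oplus$, which we call a *credit law*.

**The sound laws.** The splitting rule is an equivalence, so a law can be unsound in two directions. If $a\oplus b$ is too small, splitting creates credit. If it is too large in the wrong places, joining does. We show that the deciding property is concavity. For example, both

$$a+b-ab\qquad\text{and}\qquad\min\bigl(1,(\sqrt a+\sqrt b)^2\bigr)$$

are sound, with no independence assumption on the programs being composed. Some associative laws that dominate the union bound everywhere are unsound.

**Exact amortization.** A law larger than addition makes equal payments accumulate faster than linearly. We construct a law from the Gamma function for which

$$\underbrace{\tfrac1N\oplus\dots\oplus\tfrac1N}_{q-1\text{ times}}\;=\;1-\prod_{i=1}^{q-1}\Bigl(1-\frac iN\Bigr),$$

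and we prove a specification of the hash function at price $↯(1/N)$. The price mentions neither the history of the function nor a maximum number of queries, yet $q$ fresh queries cost exactly their collision probability.

**Limits.** This specification relies on a new resource, *accounts*. The amortization method of [1], which stores unspent credits in the representation predicate, cannot achieve it under any law when $N$ is large. The best law also depends on the library, and two of the case studies of [1] already conflict by a polynomial factor.

**Contributions.** We prove:

- A classification of the sound credit laws on $[0,1]$, for both partial and total correctness, with $a+b-ab$ as the least one (§3).
- An exact constant-price specification of collision-free hashing, under a law that depends on $N$ (Theorem 4.2).
- A criterion for operations whose risk depends only on the number of earlier calls. If credit amounts may be restricted to a subset of $[0,1]$, an exact price exists if and only if the time of first failure is almost surely finite and log-concave (Theorem 4.3).
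- A lower bound of $4-o(1)$ on the loss of reserve proofs for hashing, and a matching upper bound of $4$ (Theorem 5.1).
- A tight bound of $\Theta(N^{1/4})$ on the loss when one law prices both the hash function and a memory with failure probability $1/N$ (Theorem 5.3).

Our logics are interpreted in Eris, so they prove no new bounds about closed programs. The gain is in what a constant-price interface can express. The proofs have not been mechanized.

**Outline.** §2 recalls Eris and some convexity. §3 defines the logics and classifies the sound ones. §4 treats amortized specifications, and §5 proves the lower bounds. §6 gives the model and proves adequacy. §7 and §8 discuss related and future work.

## 2 Preliminaries

### 2.1 Eris

Eris is built on Iris [8]. It reasons about an ML-like language with higher-order store, in which $\mathsf{rand}\ M$ returns a uniform element of $\{0,\dots,M\}$. We write $\operatorname{avg}_i a_i$ for $\frac1{M+1}\sum_{i=0}^M a_i$. Besides the splitting rule and the free allocation of $↯(0)$, credits obey:

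- **(weaken)** $↯(a)\vdash ↯(b)$ if $b\le a$.
- **(contra)** $↯(1)\vdash\mathsf{False}$.
- **(rand)** $\{↯(a)\}\ \mathsf{rand}\ M\ \{i.\ ↯(a_i)\}$ if $\operatorname{avg}_i a_i\le a$.
- **(presample)** Under the same condition, and in any context, a proof of a triple may append a fresh sample $i$ to an owned tape with bound $M$ and exchange $↯(a)$ for $↯(a_i)$.

We call the rules that do not mention credits *structural*. They include consequence, frame, bind, and the rules for deterministic constructs, invariants and ghost state. The total-correctness variant of Eris omits the rule for recursive functions.

**Theorem 2.1 (Aguirre et al. [1]).** Let $\varphi$ be a pure postcondition. If $\vdash\{↯(a)\}\ e\ \{\varphi\}$, then $e$ returns a value violating $\varphi$ with probability at most $a$, and gets stuck with probability at most $a$. If the triple is total, then $e$ returns a value satisfying $\varphi$ with probability at least $1-a$.

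We call a logic *adequate* if it satisfies this statement.

### 2.2 Concavity

Let $\{0,1\}\subseteq D\subseteq[0,1]$. A function $g:D\to[0,1]$ is *concave* if, for all $x<y<z$ in $D$, the point $(y,g(y))$ lies on or above the chord between $x$ and $z$.

**Lemma 2.2.** A function $g:D\to[0,1]$ is nondecreasing and concave if and only if, for all $M$ and all $a,a_0,\dots,a_M\in D$,

$$\operatorname{avg}_i a_i\le a\implies\operatorname{avg}_i g(a_i)\le g(a).\tag{J}$$

*Proof.* If $g$ is nondecreasing and concave, so is its linear interpolation through $a,a_0,\dots,a_M$, and Jensen's inequality gives (J).

Conversely, (J) with $M=0$ gives monotonicity. Let $y=(1-\lambda)x+\lambda z$ with $x<y<z$ in $D$. For rational $\lambda'\in(0,\lambda)$, apply (J) to a list in which $z$ has frequency $\lambda'$ and $x$ has frequency $1-\lambda'$. This gives $(1-\lambda')g(x)+\lambda'g(z)\le g(y)$. Now let $\lambda'\to\lambda$. ∎

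A *gauge* is a continuous function $F:[0,\infty]\to[0,1]$ with $F(0)=0$ that, for some $\omega\in(0,\infty]$, is strictly increasing on $[0,\omega]$ and equals $1$ on $[\omega,\infty]$. It is a distribution function. It also defines an operation on $[0,1]$ by

$$F(x)\oplus_F F(y)\triangleq F(x+y).$$

**Theorem 2.3 (Ling [12]).** Let $\oplus$ be a continuous, commutative, associative, nondecreasing operation on $[0,1]$ with unit $0$, such that $a\oplus a>a$ for $0<a<1$. Then $\oplus=\oplus_F$ for some gauge $F$.

A density is *log-concave* if its logarithm, with values in $[-\infty,\infty)$, is concave. A weak limit of distributions on $\mathbb R$ with log-concave densities is a point mass or has a log-concave density [6, Ch. 2]. A nonnegative sequence $(p_n)_{n\ge1}$ with $p_1>0$ is *log-concave* if its positive terms form an initial segment on which $p_{n+1}/p_n$ is nonincreasing.

## 3 The Logics Eris[⊕]

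We first define the logics and state their adequacy theorem, whose proof is deferred to §6. We then show that its concavity hypothesis is necessary.

**Definition 3.1 (Law).** A *law* consists of a set $D$ with $\{0,1\}\subseteq D\subseteq[0,1]$ and a binary operation $\oplus$ on $D$ with $a\oplus0=a$. The logic Eris[⊕] has the rules of §2.1, with credit amounts in $D$ and with the splitting rule replaced by

$$↯(a)\ast ↯(b)\dashv\vdash ↯(a\oplus b).\tag{split}$$

The law is *sound* if Eris[⊕] is adequate.

Eris corresponds to $\min(1,a+b)$. We write $a\boxplus b\triangleq a+b-ab$, and we call the maps $x\mapsto x\oplus b$ the *sections* of $\oplus$.

**Definition 3.2.** A law is *concave* if it is commutative and associative and its sections are nondecreasing and concave. It *makes change* if every $c\in D$ with $c\ge a\oplus b$ equals $a'\oplus b'$ for some $a'\ge a$ and $b'\ge b$.

A concave law has $1\oplus b\ge1\oplus0=1$, and therefore

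$$a\oplus b\ \ge\ (1-a)(0\oplus b)+a(1\oplus b)\ =\ a\boxplus b.\tag{1}$$

Every concave law on $[0,1]$ makes change. If $a=0$, take $a'=0$ and $b'=c$. If $a>0$, the section $x\mapsto x\oplus b$ is continuous on $[a,1]$, being concave and nondecreasing on $[0,1]$, so it takes the value $c$ there.

**Accounts.** We extend the logic with assertions $\mathsf{acct}(r,u)$, for $r\in D$ and $0\le u\le r$. Here $r$ records the credits paid in so far, and $u$ bounds the failure probability incurred against them. There are two rules.

- **(acct-new)** $\mathsf{acct}(0,0)$ can be allocated at any time.
- **(acct-rand)** If $X\subseteq\{0,\dots,M\}$ and $u\boxplus\frac{|X|}{M+1}\le u'\le r\oplus c$, then

$$\{\mathsf{acct}(r,u)\ast ↯(c)\}\ \mathsf{rand}\ M\ \{x.\ x\notin X\ast\mathsf{acct}(r\oplus c,u')\}.$$

Payments accumulate by $\oplus$ and risks by $\boxplus$. An account remembers payments that have already been used. This matters under a nonlinear law, where the worth of a payment depends on the total it is added to.

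**Theorem 3.3 (Adequacy).** If a law is concave and makes change, then Eris[⊕] with accounts is adequate, in both its partial and its total version.

### 3.1 Classification

**Theorem 3.4.** Every sound law is concave. A law on $[0,1]$ is sound if and only if it is concave. Both statements hold for the partial and for the total logic.

*Proof.* By Theorem 3.3, only the first statement needs proof. The programs below use no recursion, so the argument applies to both logics.

For a rational $q=j/(M+1)$ in $[0,1]$, let $\mathsf{test}_q\triangleq(\mathsf{rand}\ M\ge j)$. This program returns false with probability $q$. If $q\le a$, then (rand) with amounts $0$ and $1$, followed by (contra), gives

$$\{↯(a)\}\ \mathsf{test}_q\ \{v.\ v=\mathsf{true}\}.\tag{2}$$

Suppose $↯(a)\vdash ↯(b)$ is derivable. By (2) and adequacy, every rational $q\in[0,b]$ satisfies $q\le a$, so $b\le a$. Interderivable credits therefore have equal amounts. Since $\ast$ is commutative and associative, (split) shows that $\oplus$ is too.

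Now let $\operatorname{avg}_i a_i\le a$, fix $b\in D$, and choose rationals $q_i\in[0,a_i\oplus b]$. Consider the program

$$\mathsf{let}\ i=\mathsf{rand}\ M\ \mathsf{in}\ \mathsf{test}_{q_i},$$

written with a finite case distinction. Start from $↯(a\oplus b)$, split it, frame $↯(b)$ and apply (rand) to $↯(a)$. Joining gives $↯(a_i\oplus b)$ in branch $i$, and (2) proves that the result is true. Adequacy yields $\operatorname{avg}_i q_i\le a\oplus b$. Letting $q_i\to a_i\oplus b$ gives (J) for the section at $b$, and Lemma 2.2 applies. ∎

**Corollary 3.5 (Optimal splitting).** Every sound law satisfies $a\oplus b\ge a+b-ab$, and the law $a+b-ab$ is sound.

*Proof.* The inequality is (1). The law $\boxplus$ is commutative and associative, and its sections are affine and nondecreasing. ∎

**Example.** Dominating the union bound does not make a law sound. Let $F$ be the piecewise linear gauge through $(0,0)$, $(2,\frac12)$ and $(3,1)$. It is convex on $[0,3]$, so $a\oplus_Fb\ge\min(1,a+b)$. We have $\frac14\oplus_F\frac14=\frac12$ and $\frac12\oplus_F\frac14=1$.

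Split $↯(\frac12)$ into two quarters, and distribute one of them over a coin flip as $\frac12$ and $0$. After joining, the two branches own $↯(1)$ and $↯(\frac14)$. This derives the error bound $\frac12$ for

$$\mathsf{if}\ \mathsf{flip}\ \mathsf{then}\ \mathsf{false}\ \mathsf{else}\ \mathsf{test}_{1/4},$$

which returns false with probability $\frac58$.

### 3.2 Continuous Laws

The analytic part of the next theorem is known for Archimedean copulas (see §7). We include a proof because the laws we need lie outside that class.

**Theorem 3.6.** A continuous law on $[0,1]$ is sound if and only if it is $\oplus_F$ for a gauge $F$ with a log-concave density.

*Proof.* Let $F$ have a log-concave density $f$, which is then positive and continuous on $(0,\omega)$. The section at $F(y)$ sends $F(x)$ to $F(x+y)$. It is continuous and nondecreasing, and it equals $1$ once $x+y\ge\omega$. Before that point its derivative at $F(x)$, for $x>0$, is $f(x+y)/f(x)$. This ratio is nonincreasing in $x$, so $\oplus_F$ is concave.

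Conversely, let $\oplus$ be continuous and sound. By Theorem 3.4 and (1), Theorem 2.3 applies and $\oplus=\oplus_F$. For $\delta>0$ put $\Delta(x)=F(x+\delta)-F(x)$. On $[0,\infty)$, this function is positive exactly on $[0,\omega)$.

Let $x+y<\omega$. Compare the chords of the section at $F(y)$ over the intervals $[F(x),F(x+\delta)]$ and $[F(x+y),F(x+y+\delta)]$. Each endpoint of the second is at least the corresponding endpoint of the first, so concavity gives

$$\frac{\Delta(x+2y)}{\Delta(x+y)}\le\frac{\Delta(x+y)}{\Delta(x)}.$$

Thus $\ln\Delta$ is midpoint concave and continuous on $[0,\omega)$, hence concave.

The measure with density $\Delta/\delta$ on $[0,\infty)$ gives $[0,x]$ the mass $\frac1\delta\int_x^{x+\delta}F-\frac1\delta\int_0^\delta F$. As $\delta\to0$ this tends to $F(x)$, and the total mass tends to $1$. So $F$ is a weak limit of log-concave distributions. Being continuous, it has a log-concave density. ∎

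| Density | Law |
|---|---|
| $e^{-x}$ on $[0,\infty)$ | $a+b-ab$ |
| $1$ on $[0,1]$ | $\min(1,a+b)$ |
| $kx^{k-1}$ on $[0,1]$, for $k\ge1$ | $\min\bigl(1,(a^{1/k}+b^{1/k})^k\bigr)$ |

## 4 Case Studies

### 4.1 Constant Prices

A *risk profile* is a sequence of rationals $h_1,h_2,\ldots\in[0,1]$ with $h_1>0$. It describes an operation whose $n$-th call fails with probability $h_n$ if no earlier call has failed. The probabilities of failing within $n$ calls and of failing first at call $n$ are

$$B(n)\triangleq1-\prod_{i=1}^n(1-h_i),\qquad p_n\triangleq B(n)-B(n-1).$$

A price $c$ *covers* the profile in a logic if there are assertions $I_0,I_1,\dots$ such that $I_0$ can be allocated for free and

$$\{I_{n-1}\ast ↯(c)\}\ \mathsf{rand}\ M\ \{x.\ x\notin X\ast I_n\}\quad\text{whenever }|X|\le h_n(M+1).$$

Write $n\odot c$ for $c\oplus\dots\oplus c$ with $n$ terms. We call $c$ *feasible* if $n\odot c\ge B(n)$ for all $n$, and *exact* if equality always holds. Its *loss* is $\sup_{n\ge1}(n\odot c)/B(n)$.

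**Proposition 4.1.** A price that covers a profile in some adequate extension of Eris[⊕] is feasible. For a concave law, every feasible price covers the profile in Eris[⊕] with accounts.

*Proof.* Consider a program that takes $n$ samples and returns false if, for some $i$, the $i$-th sample falls in a fixed set of probability $h_i$. It returns false with probability $B(n)$. A covering price verifies it from $↯(n\odot c)$, which proves the first claim.

For the second, let $I_n\triangleq\mathsf{acct}(n\odot c,B(n))$. Rule (acct-rand) applies because $B(n-1)\boxplus h_n=B(n)\le n\odot c$. ∎

In particular, for a sound law on $[0,1]$, no adequate extension obtains lower prices than accounts do.

### 4.2 Exact Error for Collision-Free Hash Functions

Fix $N\ge2$. As in [1], an ideal hash function is a lazily sampled map:

```
hash lm k ≜ match get lm k with
            | Some b ⇒ b
            | None   ⇒ let b = rand (N−1) in set lm k b; b
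```

Repeated queries and the first fresh query carry no risk. A fresh query that finds $n\ge1$ distinct values in the map collides with probability $n/N$. The profile is thus $h_n=\min(1,n/N)$, and $B_N(n)$ is the probability of a collision among $n+1$ keys. We will use the standard estimates

$$\tfrac12\min\Bigl(1,\frac{n^2}{2N}\Bigr)\le1-e^{-n^2/2N}\le B_N(n)\le\frac{n(n+1)}{2N}.\tag{3}$$

They give $B_N(\lceil\sqrt N\rceil)>\frac13$. Under addition, a feasible price is therefore at least $1/(6\sqrt N)$. Since $B_N(1)=1/N$, its loss is at least $\sqrt N/6$.

The *birthday law* is $\oplus_F$, where

$$F(x)\triangleq1-\frac{\Gamma(N)}{N^x\,\Gamma(N-x)}\quad(0\le x<N),\qquad F(x)\triangleq1\quad(x\ge N).$$

**Theorem 4.2.** The birthday law is sound, and $n\odot\frac1N=B_N(n)$ for all $n$. In its logic with accounts there is a predicate $\mathsf{H}(lm,m)$, implying that $lm$ stores the injective map $m$, such that for $k\notin\operatorname{dom}m$,

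$$\{\mathsf H(lm,m)\ast ↯(1/N)\}\ \mathsf{hash}\ lm\ k\ \{v.\ \mathsf H(lm,m[k\mapsto v])\}.$$

Initialization, the first fresh query and repeated queries need no credit.

*Proof.* On $[0,N)$ let $G=1-F$ and $\lambda=-(\ln G)'$. Then $\lambda(x)=\ln N-\psi(N-x)$, where $\psi$ is the digamma function. Since $\psi(z)<\ln z$, we have $\lambda>0$. Also $G(0)=1$, and $G(x)\to0$ as $x\to N$. So $F$ is a gauge with density $f=\lambda G$.

The series for $\psi'$ gives

$$\lambda'(x)=\sum_{j\ge0}(N-x+j)^{-2},\qquad\lambda''(x)=2\sum_{j\ge0}(N-x+j)^{-3}\le2\lambda'(x)^{3/2},$$

where the inequality is $\|\cdot\|_3\le\|\cdot\|_2$. Hence

$$(\ln f)''=-\lambda'+\frac{\lambda''}{\lambda}-\frac{\lambda'^2}{\lambda^2}\le-\Bigl(\sqrt{\lambda'}-\frac{\lambda'}{\lambda}\Bigr)^2\le0,$$

and the law is sound by Theorem 3.6.

For an integer $n<N$ we have $G(n)=(N-1)\cdots(N-n)/N^n$. So $F(n)=B_N(n)$ for all $n\in\mathbb N$, and $n\odot\frac1N=n\odot F(1)=B_N(n)$.

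Let $\mathsf H(lm,m)$ assert that $lm$ stores the injective map $m$, with values below $N$, and own $\mathsf{acct}(B_N(s),B_N(s))$ for $s=\max(|m|-1,0)$. For a fresh query with $|m|=n\ge1$, apply (acct-rand) with $X$ the image of $m$ and $u'=B_N(n)$. Initialization uses (acct-new), and the other cases leave the account unchanged. ∎

### 4.3 Operations with Exact Prices

**Theorem 4.3.** A risk profile has an exact price under some sound law $(D,\oplus)$ if and only if $(p_n)$ is log-concave and sums to $1$. In that case the law can be chosen to make change, so the price covers the profile in an adequate logic.

*Proof.* Let $c=B(1)>0$ be exact, and let $g$ be the section at $c$. By (1),

$$B(n+1)=g(B(n))\ge B(n)+c\,(1-B(n)).$$

Hence $B(n)\to1$, and $p_{n+1}>0$ unless $B(n)=1$. While $p_n>0$, the ratio $p_{n+1}/p_n$ is the slope of the chord of $g$ over $[B(n-1),B(n)]$. These slopes are nonincreasing by Theorem 3.4.

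Conversely, put $B(\infty)=1$ and define

$$D=\{B(n):n\in\mathbb N\cup\{\infty\}\},\qquad B(m)\oplus B(n)=B(m+n).$$

This is well defined because $B$ increases strictly until it reaches $1$. The operation is commutative, associative and nondecreasing.

For finite $k$, the section at $B(k)$ has slope $p_{m+k}/p_m$ between consecutive points $B(m-1)<B(m)$. By log-concavity these slopes are nonincreasing in $m$. If $1$ is not among these points, the chord inequalities involving it follow by taking limits. The section at $1$ is constant. So the law is concave.

Suppose $B(l)\ge B(m+n)$. If $B(l)=1$, then $B(l)=1\oplus B(n)$. Otherwise $l\ge m+n$ and $B(l)=B(l-n)\oplus B(n)$. So the law makes change, and it is sound by Theorem 3.3. The price $B(1)$ is exact. ∎

Since $p_{n+1}/p_n=(1-h_n)\,h_{n+1}/h_n$, the criterion holds whenever $(h_n)$ is nondecreasing and log-concave. This includes $h_n=\min(1,(n/N)^k)$ for every $k\in\mathbb N$.

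## 5 Lower Bounds for Amortized Specifications

Both results in this section quantify over all sound laws, including discontinuous ones and those with restricted amounts.

### 5.1 Amortization by Reserves

The amortized proofs of [1] keep a reserve of credits in the representation predicate. A call joins its payment to the reserve, applies (rand) with $↯(1)$ on the bad outcomes, and stores what is left. Accordingly, a *reserve proof* at price $c$ is a sequence $r_0=0,r_1,r_2,\dots$ in $D$ with

$$r_{n-1}\oplus c\ \ge\ h_n+(1-h_n)\,r_n\qquad(n\ge1).\tag{4}$$

Letting the reserve depend on the sampled hash values gains nothing. For a fixed sequence of keys, the least reserve over all collision-free histories of each length again satisfies (4), where the minimum of the empty set is $1$.

Let $K_N$ be the infimum of the loss over all sound laws and all prices that have a reserve proof for the hash function with $N$ values.

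**Theorem 5.1.** We have $K_N\le4$ for all $N\ge2$, and $K_N\to4$ as $N\to\infty$.

The lower bound rests on the following scaling limit. In it, $\gamma(x)$ is the gain from joining one payment to a holding $x$. The client's total after $m$ payments is $u_m$, and the reserve after $n$ calls is $s_n$.

**Lemma 5.2.** Let $\gamma:[0,\infty)\to(0,\infty)$ be concave and nondecreasing. Suppose that $u_1>0$, that $s_0=0$, and that for all $m,n\ge1$,

$$u_{m+1}=u_m+\gamma(u_m),\qquad u_m\le K\,\frac{m(m+1)}2,\qquad s_n=s_{n-1}+\gamma(s_{n-1})-n\ge0.$$

Then $K\ge4$.

*Proof.* Put $\delta_n=s_n-s_{n-1}=\gamma(s_{n-1})-n$. If some $\delta_n<0$, then $\delta_{n+1}\le\delta_n-1$ by monotonicity of $\gamma$, and repeating this makes the reserve negative. So every $\delta_n\ge0$.

*Step 1: the reserve grows quadratically.* We have

$$u_{m+1}-s_m=(u_m-s_{m-1})+\bigl(\gamma(u_m)-\gamma(s_{m-1})\bigr)+m.$$

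By induction $u_{m+1}-s_m\ge m(m+1)/2$, so $u_m\ge m(m-1)/2$. The increments of $(u_m)$ are nondecreasing, so $\gamma(u_m)\le u_{2m}/m\le3Km$.

For large $n$ take $m=\lfloor n/3K\rfloor$. Then $\gamma(s_n)\ge n+1>\gamma(u_m)$, so $s_n>u_m$. Thus $s_n=\Omega(n^2)$.

*Step 2: counting payments.* Let $\Phi(x)=\int_0^x dy/\gamma(y)$. By concavity $\gamma(x)/x$ is nonincreasing, so

$$\Phi(u_{m+1})-\Phi(u_m)\ge\frac{\gamma(u_m)}{\gamma(u_{m+1})}\ge\frac{u_m}{u_{m+1}}\ge1-\ln\frac{u_{m+1}}{u_m}.$$

Summing gives $\Phi(u_m)\ge m-O(\log m)$. If $u_m\le x<u_{m+1}$, then $x\le K(m+2)^2/2$. Therefore

$$\Phi(x)\ge(1-o(1))\sqrt{2x/K}\qquad(x\to\infty).\tag{5}$$

Now put $Z_n=\sum_{j\le n}\delta_j/j$. Monotonicity of $\gamma$, the AM–GM inequality and Cauchy–Schwarz give

$$\Phi(s_n)\le\sum_{j\le n}\frac{\delta_j}{\delta_j+j}\le\frac12\sum_{j\le n}\sqrt{\frac{\delta_j}j}\le\frac12\sqrt{nZ_n}.\tag{6}$$

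Since $s_n\to\infty$, (5) and (6) imply $nZ_n\ge(8/K-o(1))\,s_n$.

*Step 3: if $K<4$, the reserve grows subquadratically.* Choose $\beta\in(2,8/K)$, and put $\theta=\beta/(\beta-1)<2$ and $W_n=\sum_{j\le n}Z_j$. Summation by parts gives $s_n=nZ_n-W_{n-1}$.

For large $n$ we have $nZ_n\ge\beta s_n$, which rearranges to $nZ_n\le\theta W_{n-1}$. Hence $W_n\le(1+\theta/n)W_{n-1}$ for large $n$, and $W_n=O(n^\theta)$. Then $s_n\le nZ_n=O(n^\theta)$, contradicting Step 1. ∎

*Proof of Theorem 5.1.* For the upper bound, take the birthday law with $c=B_N(2)$ and $r_n=B_N(n)$. Condition (4) holds because

$$r_{n-1}\oplus c=B_N(n+1)=h_{n+1}\boxplus r_n\ge h_n\boxplus r_n.$$

We have $p_m=h_m(1-B_N(m-1))$, so $p_{2j-1}$ and $p_{2j}$ are each at most $2p_j$. Therefore $n\odot c=B_N(2n)\le4B_N(n)$.

For the lower bound, fix $K<4$. Suppose that for infinitely many $N$, some sound law has a reserve proof $(r^N_n)$ at a price $c_N$ with loss at most $K$. We pass to a limit that contradicts Lemma 5.2.

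Interpolate the section at $c_N$ linearly through the points $0$, $1$, $r^N_n$ and $n\odot c_N$, for $n\le N$, and scale both axes by $N$. By Theorem 3.4 the result is a concave nondecreasing function $g_N$ on $[0,N]$ with $g_N(x)\ge x$.

Put $u^N_m=N\cdot(m\odot c_N)$ and $\rho^N_n=Nr^N_n$. Condition (4) gives $c_N\ge1/N$ and, by induction, $\rho_n^N\le u_n^N$. With (3), we obtain for $1\le m,n<N$:

$$u^N_{m+1}=g_N(u^N_m),\qquad1\le u^N_m\le K\frac{m(m+1)}2,\qquad g_N(\rho^N_{n-1})\ge n+\Bigl(1-\frac nN\Bigr)\rho^N_n.$$

Since $g_N(1)\le u_2^N\le3K$, concavity gives $g_N(x)\le3K\max(1,x)$. By compactness of bounded families of concave functions [15, Theorem 10.9], a subsequence of $(g_N)$ converges locally uniformly on $(0,\infty)$ to some $g$. After a further diagonal extraction, $u_m^N\to u_m$ and $\rho^N_n\to\rho_n$ for all $m$ and $n$. Set $g(0)=\lim_{x\downarrow0}g(x)$.

The function $g$ is continuous, concave and nondecreasing, and $u_{m+1}=g(u_m)$. For every $\eta>0$ we eventually have $g_N(\rho^N_{n-1})\le g_N(\rho_{n-1}+\eta)$. Letting $N\to\infty$ and then $\eta\to0$ gives

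$$g(\rho_{n-1})\ge n+\rho_n.$$

The function $\gamma(x)=g(x)-x$ is concave and nonnegative on $[0,\infty)$, hence nondecreasing. Since $\rho_0=0$, we have $\gamma(0)\ge1$. Finally, define $s_0=0$ and $s_n=g(s_{n-1})-n$. By induction $s_n\ge\rho_n\ge0$. Lemma 5.2 now gives $K\ge4$, a contradiction. ∎

### 5.2 Two Libraries under One Law

The first case study of [1] uses a memory in which each write can fail. Let writes fail independently with probability $1/N$. The probability $A_N(n)=1-(1-1/N)^n$ of a failure within $n$ writes satisfies

$$\tfrac12\min(1,n/N)\le A_N(n)\le\min(1,n/N).\tag{7}$$

This memory has an exact price under $\boxplus$, and the hash function has one under the birthday law. A client that pays for both from one budget must choose a single law.

**Theorem 5.3.** Let $N\ge2$. Under any sound law, if $c$ is feasible for the memory and $d$ is feasible for the hash function, then one of them has loss at least $N^{1/4}/5$. Some continuous sound law on $[0,1]$ has feasible prices for both with loss at most $8N^{1/4}$.

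*Proof.* Let both losses be at most $K$, so that $K\ge1$, and put $k=\lceil2K\rceil\le3K$. If $k>N$, then $K>N/2$ and we are done. Otherwise

$$d\le K\,B_N(1)=\frac KN\le\frac k{2N}\le A_N(k)\le k\odot c,$$

so the price of $k$ writes also buys one query. With $m=\lceil\sqrt N\rceil\le2\sqrt N$, monotonicity gives

$$\frac13<B_N(m)\le m\odot d\le(mk)\odot c\le K\,\frac{mk}N\le\frac{6K^2}{\sqrt N}.$$

Hence $K\ge N^{1/4}/5$.

For the upper bound let $q=N^{1/4}$, and take

$$F(x)=\min\Bigl(1,\frac{x+x^{3/2}/\sqrt q}N\Bigr),\qquad c=F(1),\qquad d=F(q).$$

The density of $F$ is positive and concave on its support, hence log-concave. So $\oplus_F$ is sound.

For the memory, $n\odot c=F(n)\ge\min(1,n/N)\ge A_N(n)$. If $n\le q^3$, then $F(n)\le(1+q)n/N\le4qA_N(n)$ by (7). If $n>q^3$, then $F(n)\le1\le2qA_N(n)$.

For the hash function, $n\odot d=F(nq)=\min\bigl(1,\,q(n+n^{3/2})/N\bigr)$. If $n\le q^2$, then $qn^{3/2}\ge n^2\ge n(n+1)/2$, so $F(nq)\ge B_N(n)$ by (3). If $n>q^2$, then $F(nq)=1$. So $d$ is feasible. By (3) again,

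$$F(nq)\le\min\Bigl(1,\frac{2qn^2}N\Bigr)\le4q\min\Bigl(1,\frac{n^2}{2N}\Bigr)\le8qB_N(n).\qquad∎$$

For this pair of libraries, changing the law reduces the exponent of the loss from at least $1/2$ under addition to exactly $1/4$.

## 6 Semantic Model and Soundness

We now prove Theorem 3.3. Fix a concave law that makes change. We interpret Eris[⊕] inside Eris, writing $\mathsf{Err}(a)$ and $\{P\}\,e\,\{Q\}_{\mathsf E}$ for the credits and triples of Eris itself. The new credits are ghost state, backed by a bank of ordinary credits. The construction is the same for partial and total triples.

### 6.1 The Resource Algebra

Let $R=\{(t,r,u)\in D\times D\times[0,1]:u\le r\}$. The components record credits in circulation, credits paid into accounts, and risk incurred. Composition is

$$(t,r,u)\cdot(t',r',u')\triangleq(t\oplus t',\ r\oplus r',\ u\boxplus u').$$

By (1), $R$ is closed under composition, so it is a commutative monoid with unit $(0,0,0)$. Call $(t,r,u)$ *valid* if $t\oplus r<1$. Factors of valid elements are valid, so $R$ is a unital resource algebra, with the unit as the core of every element.

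The *backing* of an element is

$$\pi(t,r,u)\triangleq1-\frac{1-(t\oplus r)}{1-u}\quad\text{if }u<1,\qquad\pi(t,r,1)\triangleq1.$$

It lies in $[0,1]$, and it equals $1$ exactly on invalid elements.

**Lemma 6.1.** If $m\cdot k=m\cdot k'$ and this element is valid, then $k=k'$.

*Proof.* A section $g$ of a concave law has $g(1)=1$, so for $x<y$,

$$g(y)\ge g(x)+\frac{y-x}{1-x}\bigl(1-g(x)\bigr).$$

It therefore takes each value below $1$ at most once. All components of a valid element are below $1$, and both $\oplus$ and $\boxplus$ are concave. ∎

We use the authoritative construction over $R$ [8], and write $\bullet z$ and $\circ m$ for ownership of the authoritative element and of a fragment. Fragments split and join along composition, and owned elements are valid. From $\bullet z\ast\circ m$ we learn that $z=m\cdot k$ for some $k$. This $k$ is unique by Lemma 6.1, so we may update to $\bullet(m'\cdot k)\ast\circ m'$ whenever $m'\cdot k$ is valid.

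The interpretation is:

$$\begin{aligned}
\mathsf{Bank}&\triangleq\exists z.\ \bullet z\ast\mathsf{Err}(\pi(z)),\\
↯(a)&\triangleq\exists a'\in D.\ a'\ge a\ast\circ(a',0,0),\\
\mathsf{acct}(r,u)&\triangleq\circ(0,r,u),\\
\{P\}\ e\ \{v.\ Q\}&\triangleq\{\mathsf{Bank}\ast P\}\ e\ \{v.\ \mathsf{Bank}\ast Q\}_{\mathsf E}.
\end{aligned}$$

**Lemma 6.2.** Let $m,m_0,\dots,m_M\in R$. Suppose that $\operatorname{avg}_i\pi(m_i\cdot k)\le\pi(m\cdot k)$ whenever $m\cdot k$ is valid. Then $\{\circ m\}\ \mathsf{rand}\ M\ \{i.\ \circ m_i\}$ holds, and so does the corresponding presampling rule.

*Proof.* The bank provides $\bullet(m\cdot k)\ast\mathsf{Err}(\pi(m\cdot k))$ for some $k$ with $m\cdot k$ valid. Apply the sampling or presampling rule of Eris, assigning $\pi(m_i\cdot k)$ to outcome $i$. If $m_i\cdot k$ is invalid, we own $\mathsf{Err}(1)$ and are done. Otherwise we update the ghost state to $\bullet(m_i\cdot k)\ast\circ m_i$, which restores the bank. ∎

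### 6.2 Soundness and Adequacy

*Proof of Theorem 3.3.* Each structural rule follows from the same rule of Eris, with $\mathsf{Bank}$ conjoined to every pre- and postcondition. Rule (weaken) holds by definition, and (contra) holds because $(1,0,0)$ is invalid. The unit fragment gives $↯(0)$ and (acct-new). In (split), joining follows from monotonicity of $\oplus$, and splitting follows because the law makes change.

For (rand) and (presample), we own $\circ m$ with $m=(a',0,0)$ and $a'\ge\operatorname{avg}_i a_i$. Put $m_i=(a_i,0,0)$. Let $k=(t,r,u)$ with $m\cdot k$ valid, so that $u<1$. The map

$$x\mapsto\pi\bigl((x,0,0)\cdot k\bigr)=\frac{(x\oplus t\oplus r)-u}{1-u}$$

is nondecreasing and concave on $D$. Lemma 2.2 gives the hypothesis of Lemma 6.2.

For (acct-rand), we own $\circ m$ with $m=(c',r,u)$ and $c'\ge c$. Put $m_x=(1,0,0)$ for $x\in X$, and $m_x=(0,r\oplus c,u')$ otherwise. Let $k=(t,r_1,u_1)$ with $m\cdot k$ valid, and put

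$$h=\frac{|X|}{M+1},\qquad s=c\oplus r\oplus t\oplus r_1.$$

Validity gives $s<1$, and each of $u,u',u_1$ is at most $s$. The side condition of the rule gives $1-u'\le(1-u)(1-h)$. Hence

$$\operatorname{avg}_x\bigl(1-\pi(m_x\cdot k)\bigr)=\frac{(1-h)(1-s)}{(1-u')(1-u_1)}\ge\frac{1-s}{(1-u)(1-u_1)}\ge1-\pi(m\cdot k).$$

Lemma 6.2 applies. The outcomes in $X$ are excluded because their fragments are invalid.

Finally, suppose that $\{↯(a)\}\ e\ \{\varphi\}$ is derivable. The claim is trivial for $a=1$. For $a<1$, the element $z=(a,0,0)$ is valid and $\pi(z)=a$. Starting from $\mathsf{Err}(a)$, allocate $\bullet z\ast\circ z$ to obtain $\mathsf{Bank}\ast ↯(a)$. The interpreted derivation then proves $\{\mathsf{Err}(a)\}\ e\ \{\varphi\}_{\mathsf E}$, and Theorem 2.1 concludes. ∎

## 7 Related Work

**Error bounds in program logics.** Additive error budgets come from aHL [3]. Error credits, the sampling rules, the reserve method and both of our example libraries come from Eris [1]. Approxis [7], Coneris [10] and Elton [11] extend the range of programs and properties while keeping addition. Completeness of Eris for closed programs, due to Liu (see [11, §2.2]), does not say which interfaces can be specified.

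Multiplying success probabilities is an established idea. It underlies Rely [5] and the separating conjunction of quantitative separation logic [4]. Corollary 3.5 adds that it is compatible with the rules of Eris and that no sound law is smaller.

**Algebraic foundations.** The closest recent work is that of Lohse et al. [13] on probabilistic resource algebras. They axiomatize resources with a weighted sum and derive rules that hold for every instance. Their instance for Eris composes by addition, and their framing axiom is an equation between weighted sums. Condition (J) is an inequality counterpart of that axiom. Their framework covers many kinds of resource, whereas we fix one kind and find necessary and sufficient conditions. Our logics also retain invariants and presampling tapes, which their instance leaves out.

**Credits and receipts.** Reserve proofs are a form of the banker's method [16]. Backing ghost tokens by stored credits is a familiar Iris technique, and the bank of §6 applies it with a nonlinear exchange rate. Accounts resemble the time receipts of Mével et al. [14] in that they record past expenditure.

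**Triangular conorms and copulas.** Concave laws on $[0,1]$ are triangular conorms, and their representation by gauges is classical [12]. Under the duality $a\mapsto1-a$, concave sections become convex ones. Copulas with convex sections are called ultramodular [9], and the analogue of (1) is well known for them. For Archimedean copulas, the equivalence with log-concavity of the negated derivative of the inverse generator is also known; see Ansari and Rockel [2, §3.1.1]. Copulas correspond to gauges with nonincreasing density, which excludes the birthday law for $N\ge3$.

To our knowledge, the connection between these operations and the soundness of a program logic is new, as are the results of §4 and §5.

## 8 Conclusions and Future Work

The frame rule and expectation-preserving sampling force a credit law to be concave, and on $[0,1]$ every concave law is sound. This freedom is enough to recover the exact birthday bound from a constant price. It cannot remove the asymptotic factor $4$ from reserve proofs, or the factor $N^{1/4}$ when hashing and a faulty memory share one law.

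Our amortization results concern risks that depend only on the number of calls. It remains open which structures have exact prices when their risk depends on random internal state, as it does for Bloom filters. We have also treated only sequential, unary logics, and do not know whether the same classification holds for Coneris and Approxis.
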